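# How Much Evidence Does an Evidence-Based Ranking Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ranking is *evidence-consistent* (Dwork, Kim, Reingold, Rothblum and Yona, FOCS 2019) if some scoring function that respects it reproduces the true success rate of every protected group up to an error $\alpha$. The known way to obtain such a ranking is to learn the scoring function, which takes order $1/\alpha^2$ samples. The definition, however, only asks that the scoring function exist. We show that this makes ranking quadratically cheaper than prediction, and we determine its cost up to logarithmic factors.**

In a large population with $k$ arbitrarily intersecting groups of mass at least $\gamma$, evidence-consistency has sample complexity $\tilde\Theta(\gamma^{-1}\min\{\alpha^{-2},\,k^2/\alpha\})$. The weaker notion of *domination-compatibility* has sample complexity $\tilde\Theta(\gamma^{-1}\min\{\alpha^{-2},\,\sqrt k/\alpha\})$. On nondegenerate instances, a finite sample yields error *exactly zero*: $\tilde\Theta(k^4)$ samples are necessary and sufficient for the first notion, and $\tilde\Theta(k)$ for the second. These bounds are the endpoints of a hierarchy that we determine at every level. Both endpoint algorithms run in polynomial time. They follow an accurate predictor and settle close calls by a structured lottery.

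***Index Terms*—ranking; sample complexity; algorithmic fairness; multi-accuracy**

## I. INTRODUCTION

Suppose that an institution ranks its applicants using $m$ historical outcomes. Later, an auditor with unlimited data asks whether the ranking can be reconciled with the true success rates of a list of demographic groups. Had the institution published scores, the auditor would expect to find discrepancies of order $1/\sqrt m$. Must the same be true of a ranking?

Dwork, Kim, Reingold, Rothblum and Yona [1] formalized two such audits for a collection $\mathcal C$ of groups. *Domination-compatibility* forbids a ranking to favor one group over a more successful one at every cutoff. The stronger notion of *evidence-consistency* asks for an *explanation*: a predictor that is monotone in the ranking and has the correct mean on each group. They achieve both notions by learning a predictor with the correct means, called a multi-accurate predictor [2], [3], and sorting by it. This takes $\tilde O(1/(\gamma\alpha^2))$ samples for groups of mass at least $\gamma$ [1, Prop. IV.7]. No method that outputs an explanation can improve the dependence on $\alpha$.

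A learner need not output one, though. Take two disjoint groups $S$ and $T$ whose success rates are known only to lie in $[0.4,0.6]$. Rank half of $S$ first, then all of $T$, then the rest of $S$. Whatever the rate $t$ of $T$ turns out to be, we can give $T$ the score $t$ and give $S$ any mean score in $[t/2,(1+t)/2]$. This interval contains the rate of $S$, so the ranking is exactly evidence-consistent.

This three-tier ranking appears in [1, Sec. V] as a way to manipulate the definition when the rates are known. It can also absorb statistical error when they are not. We ask how far this second use extends when the groups are many and overlapping, the distribution is unknown, and the ranking must stay close to a good predictor.

### A. Contributions and Results

Throughout, $\mathcal C$ consists of $k$ groups of mass at least $\gamma$. The population is *large*, meaning that no individual has mass above the reciprocal of the sample size. Some condition of this kind is necessary (Observation V.3). The notation $\tilde\Theta$ hides factors polylogarithmic in $k$ and in the sample size.

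We treat the two notions of [1] as the ends of a hierarchy.

**Definition** ($\ell$-wise consistency, informal). *A ranking is $\ell$-wise consistent if every $\ell$ groups in $\mathcal C$ have a common explanation.*

Level $k$ is evidence-consistency, and level $2$ implies domination-compatibility.

**A Fast Rate.** Our main result gives the sample complexity of every level.

**Theorem 1** (Sample complexity, informal). *For $2\le\ell\le k$, learning an $\ell$-wise consistent ranking with error $\alpha$ has sample complexity*
$$\tilde\Theta\left(\frac1\gamma\cdot\min\left\{\frac1{\alpha^2},\ \frac{\sqrt{k\ell^3}}{\alpha}\right\}\right).$$
*Domination-compatibility has the same sample complexity as level $2$.*

For any fixed collection, the error therefore decays like $1/m$ rather than $1/\sqrt m$, with no assumption on the outcomes or on how the groups intersect. The theorem also shows when sorting by a multi-accurate predictor is optimal. Up to logarithms, this happens when $k\ge\alpha^{-1/2}$ for evidence-consistency, and when $k\ge\alpha^{-2}$ for domination-compatibility.

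**Exact Guarantees from Finite Samples.** Call an instance $\sigma$-nondegenerate if the outcome noise has variance at least $\sigma$ along every unit linear combination of the group indicators. For example, $\sigma$ is a constant when the groups are independent balanced attributes and the success probabilities are bounded away from $0$ and $1$.

**Theorem 2** (Zero error, informal). *On $\sigma$-nondegenerate instances, $\tilde O(k\ell^3/\sigma)$ samples suffice to learn a ranking that, with high probability, is $\ell$-wise consistent with error zero. For $k$ above a universal constant, $\tilde\Omega(k\ell^3/\sigma)$ samples are necessary. Domination-compatibility again behaves like level $2$.*

For constant $\gamma$ and $\sigma$, the sample complexities compare as follows.

| Goal | Error $\alpha$, all instances | Error $0$, nondegenerate instances |
|---|---|---|
| Multi-accurate predictor | $\tilde\Theta(\alpha^{-2})$ | impossible |
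| Evidence-consistent ranking | $\tilde\Theta(\min\{\alpha^{-2},k^2/\alpha\})$ | $\tilde\Theta(k^4)$ |
| Domination-compatible ranking | $\tilde\Theta(\min\{\alpha^{-2},\sqrt k/\alpha\})$ | $\tilde\Theta(k)$ |

**Randomizing Only the Close Calls.** The three-tier example ignores individual qualifications. Our rankings need not.

**Theorem 3** (Faithfulness to a predictor, informal). *Given any baseline predictor, the learner can also output a predictor $\bar p$ whose squared error exceeds the baseline's by at most $\tilde O(\ell/m)$. In the setting of Theorem 2, its zero-error ranking can be made to agree with $\bar p$ on every pair of individuals whose scores differ by more than $\tilde O(\sqrt{k\ell^3/(\sigma m)})$.*

### B. Discussion

**Where $k\ell^3$ Comes From.** The following picture guides both bounds. As a cutoff moves down a ranking, the selected fractions of the groups trace a curve in $\mathbb R^k$. The vectors of success rates that the ranking can explain form the convex hull of this curve.

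For independent attributes the curve, suitably centered, has length about $1$. Its projection on $\ell$ typical coordinates thus has length about $\sqrt{\ell/k}$. The learner's uncertainty in these coordinates is a ball of radius $\sqrt{\ell/m}$. A curve whose hull contains an $\ell$-dimensional ball must be about $\ell^{3/2}$ times as long as the radius [4]. The two lengths balance at $m=k\ell^3$.

**What an Audit Certifies.** Our results admit two readings. For a designer, a lottery among nearly tied candidates can remove every violation of evidence-consistency caused by sampling error. For an auditor, a ranking that passes at precision $\alpha$ does not show that its author knew the success rates to precision $\alpha$. The *reflexive* notions of [1] behave differently: they require $\Omega(1/\alpha^2)$ samples even for two groups (Observation V.3).

### C. Further Related Work

The closest work is [1], which supplies the model and the two notions, and shows by example that they differ. We know of no earlier bound for either notion that beats the rate of multi-accurate prediction, and of no earlier lower bound on their sample complexity. For predictors, there are sharp results on multi-accuracy and outcome indistinguishability [5], multi-calibration [6], [7], and calibrated multi-accuracy [8]. All of these tasks require estimating group means, so they are subject to the $1/\alpha^2$ barrier.

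Singh, Kempe and Joachims [9] advocate randomized rankings as a response to uncertainty. Devic, Korolova, Kempe and Sharan [10] show that such rankings inherit multi-group guarantees from a predictor. Our rankings have a smaller error than the predictor from which they are built. That statistical tests can be passed without knowledge is a familiar theme in sequential forecasting [11], [12].

Section III combines known tools: defensive forecasting [13], recently used for multi-accuracy in [14], and betting by the online Newton step [15], [16]. The exponent $3/2$ for curves whose hull contains a ball is due to Nazarov [4, Appendix]. Our lower bound needs a counting version of that fact, which we prove by a stratified form of Maurey's sampling argument [17].

## II. RANKINGS AND THEIR EXPLANATIONS

*a) Notation and preliminaries:* Individuals are drawn from a distribution $\mathcal D$ on a countable set $\mathcal X$, and we discard individuals of mass zero. A *predictor* is a function $\mathcal X\to[0,1]$. A labeled sample is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\sim\mathrm{Ber}(p^*(x))$, for an unknown predictor $p^*$. Unless stated otherwise, expectations are over such a sample.

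The groups are $\mathcal C=\{S_1,\dots,S_k\}$ with $k\ge2$, each of mass at least $\gamma$. We write $\phi(x)\in\{0,1\}^k$ for the membership vector of $x$. A vector is *$\ell$-sparse* if it has at most $\ell$ nonzero entries. For a positive semidefinite matrix $A$, let $\|\theta\|_A=\sqrt{\theta^\top A\theta}$.

Given $m\ge2$ and $\delta\in(0,1/4]$, let $L=\ln(km/\delta)$. The letters $C,c$ denote positive universal constants that may change between occurrences. Running times are for real arithmetic.

### A. Levels of consistency

A ranking is a function $r:\mathcal X\to[0,1]$, where smaller values are better and ties are allowed. In [1], $r$ is normalized so that $r(x)$ is the mass ranked strictly ahead of $x$. The notions below depend only on the order, so our learners just output an order.

A predictor $p$ is *consistent* with $r$ if $r(x)\le r(x')$ implies $p(x)\ge p(x')$. The set $\mathcal P(r)$ of such predictors is convex. A *top set* is a set whose indicator lies in $\mathcal P(r)$. Any two top sets are nested.

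**Definition II.1** ([1]). *A ranking $r$ is $(\mathcal C,\alpha)$-evidence-consistent if some $p\in\mathcal P(r)$ satisfies $|\mathbf E[p-p^*\mid S]|\le\alpha$ for all $S\in\mathcal C$.*

*A set $S$ $\eta$-dominates $T$ if $\Pr[r<\tau\mid S]+\eta\ge\Pr[r<\tau\mid T]$ for all $\tau$. The ranking is $(\mathcal C,\alpha)$-domination-compatible if, for all $S,T\in\mathcal C$ and $\eta\ge0$ such that $S$ $\eta$-dominates $T$,*
$$\mathbf E[p^*\mid S]+\eta+\alpha\ge\mathbf E[p^*\mid T].$$

**Definition II.2** ($\ell$-wise consistency). *A ranking is $(\mathcal C,\ell,\alpha)$-consistent if it is $(\mathcal C',\alpha)$-evidence-consistent for every $\mathcal C'\subseteq\mathcal C$ of size $\ell$.*

Evidence-consistency with error $\alpha$ implies domination-compatibility with error $2\alpha$ [1, Thm. IV.6]. Applying this to each pair of groups shows that a $(\mathcal C,2,\alpha)$-consistent ranking is $(\mathcal C,2\alpha)$-domination-compatible.

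**Definition II.3** (Nondegeneracy). *An instance is $\sigma$-nondegenerate if $\mathbf E[p^*(1-p^*)(\theta\cdot\phi)^2]\ge\sigma\|\theta\|_2^2$ for all $\theta\in\mathbb R^k$.*

Our upper bound at level $\ell$ uses this inequality only for $\ell$-sparse $\theta$.

### B. One ranking with many explanations

Different perturbations of a predictor usually induce different rankings. The next lemma shows that, with a lottery, one ranking accommodates any list of perturbations of small total size. Give each individual an independent lottery number $U_x$, uniform in $[0,1)$. It can be drawn when $x$ is first ranked.

**Lemma II.4** (Lottery). *Let $p$ be a predictor, let $s=p(1-p)$, and let $K\ge1$ be an integer. Suppose $\xi_1,\dots,\xi_N:\mathcal X\to\mathbb R$ satisfy $\sum_i|\xi_i|\le s/(6K)$ pointwise. Then the lottery numbers determine a ranking $r$ and predictors $p_1,\dots,p_N\in\mathcal P(r)$ such that:*

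- *$p_i(x)$ depends only on $x$ and $U_x$, and $\mathbf E_{U_x}[p_i(x)]=p(x)+\xi_i(x)$;*
- *$r(x)<r(x')$ whenever $p(x)\ge p(x')+4/K$.*

*Proof.* Fix $x$ and let $z=Kp(x)$. We first find a random variable $V_x\in\{0,\dots,K\}$ and an index $b(x)\in\{1,\dots,K\}$ such that
$$\mathbf E V_x=z,\qquad |V_x-z|<\tfrac54,\qquad \Pr[V_x=b(x)-1],\ \Pr[V_x=b(x)]\ \ge\ \tfrac{s(x)}2. \tag{1}$$
If $z\le1/4$ or $z\ge K-1/4$, round $z$ without bias to a neighboring integer, and take $b(x)=1$ or $b(x)=K$ respectively. Otherwise, round one of $z\pm1/4$ without bias, chosen by a fair coin. One of these two numbers has fractional part in $[1/4,3/4]$. Both of its neighboring integers then have probability at least $1/8\ge s(x)/2$.

Set $\xi_0=0$, and for $0\le j\le N$ define
$$h_{\pm j}=K\Big(\xi_j\pm\sum_{i=1}^j|\xi_i-\xi_{i-1}|\Big).$$
Pointwise, $h_{-N}\le\dots\le h_0=0\le\dots\le h_N$ and $|h_j|\le3K\sum_i|\xi_i|\le s/2$. For $1\le b\le K$ and $|j|\le N$, let
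$$H_{b,j}(x)=\Pr[V_x\ge b]+\mathbf 1[b=b(x)]\,h_j(x),\qquad T_{b,j}=\{x:U_x<H_{b,j}(x)\}.$$

List the pairs $(b,j)$ by decreasing $b$, and then by increasing $j$. For each $x$ only one value of $b$ is perturbed. By (1), the numbers $H_{b,j}(x)$ therefore lie in $[0,1]$ and are nondecreasing along the list. So the sets $T_{b,j}$ are nested. Rank each individual by the first set containing it, placing last those in no set.

Every $T_{b,j}$ is a top set, so
$$p_i=\frac1{2K}\sum_{b=1}^K\big(\mathbf 1_{T_{b,i}}+\mathbf 1_{T_{b,-i}}\big)\in\mathcal P(r).$$
Its mean at $x$ is $(\mathbf E V_x+K\xi_i(x))/K=p(x)+\xi_i(x)$. Finally, if $Kp(x)\ge Kp(x')+4$, some integer $b$ lies in $[Kp(x')+5/4,\,Kp(x)-5/4]$. Then $T_{b,0}$ contains $x$ but not $x'$. ☐

## III. LEARNING A PREDICTOR WITH A KNOWN MARGIN OF ERROR

Lemma II.4 leaves room for perturbations in proportion to $p(1-p)$. We therefore need a predictor that has large errors only where it leaves much room. For a predictor $\bar p$, write
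$$s=\bar p(1-\bar p),\qquad A=m\,\mathbf E[s\,\phi\phi^\top],\qquad e=m\,\mathbf E[(p^*-\bar p)\phi]. \tag{2}$$

**Proposition III.1.** *Let $1\le\ell\le k$ and let $q$ be a given predictor. There is an algorithm that takes $m$ labeled samples and outputs a predictor $\bar p$ such that, with probability at least $1-\delta$, all $\ell$-sparse $\theta$ satisfy*
$$|\theta\cdot e|\le C\sqrt{\ell L}\,\|\theta\|_A+C\ell^{3/2}L\,\|\theta\|_1, \tag{3}$$
$$m\,\mathbf E[p^*(1-p^*)(\theta\cdot\phi)^2]\le2\|\theta\|_A^2+C\ell^2L\,\|\theta\|_1^2, \tag{4}$$
*and moreover*
$$\mathbf E[(\bar p-p^*)^2]\le\mathbf E[(q-p^*)^2]+C\ell L/m. \tag{5}$$
*The running time is polynomial in $m$, $k$ and $\binom k\ell$.*

*Proof.* We process the samples $(x_t,y_t)$ in order, choose a predictor $\pi_t$ from the first $t-1$ of them, and output $\bar p=\frac1m\sum_t\pi_t$. Let $\varepsilon_t=y_t-\pi_t(x_t)$.

**Bettors.** A bettor of dimension $n$ is given by a map $a(x,p)\in[-1,1]^n$ that is affine in $p\in[0,1]$. We use the following bettors:

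- for each $J\subseteq[k]$ of size $\ell$, the map $\phi_J(x)$, of dimension $\ell$;
- for each such $J$, the map $(1-2p)\phi_J(x)\phi_J(x)^\top$, viewed as a vector of dimension $\ell^2$;
- the map $q(x)-p$, of dimension $1$.

Each bettor starts with wealth $W_0=1$. Before round $t$ it picks $w_t$ in $\mathcal W=\{w\in\mathbb R^n:\|w\|_1\le1/2\}$. Its wealth then becomes $W_t=W_{t-1}(1+w_t\cdot a_t)$, where $a_t=\varepsilon_t\,a(x_t,\pi_t(x_t))$.

Let $G_t(x,p)$ be the sum of $W_{t-1}\,w_t\cdot a(x,p)$ over all bettors. Set $\pi_t(x)=0$ if $G_t(x,0)\le0$. Otherwise set $\pi_t(x)=1$ if $G_t(x,1)\ge0$. In the remaining case let $\pi_t(x)$ be the root of $G_t(x,\cdot)$. In every case $\varepsilon_tG_t(x_t,\pi_t(x_t))\le0$, so the total wealth never increases. Hence each bettor has $\ln W_m\le\ln(2k^\ell+1)$.

**No fixed bet wins much.** Each bettor uses the online Newton step [15]. Put
$$g_t=\frac{a_t}{1+w_t\cdot a_t},\qquad M_t=I+\frac13\sum_{i\le t}g_ig_i^\top.$$
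Let $w_1=0$, and let $w_{t+1}$ be the projection of $w_t+M_t^{-1}g_t$ onto $\mathcal W$ in the norm $\|\cdot\|_{M_t}$.

Fix $w\in\mathcal W$ and let $v_t=g_t\cdot(w-w_t)\in[-2/3,2]$. Since projection does not increase the distance to $w$,
$$\|w_{t+1}-w\|_{M_t}^2\le\|w_t-w\|^2_{M_{t-1}}+v_t^2/3-2v_t+g_t^\top M_t^{-1}g_t.$$
Also $g_t^\top M_t^{-1}g_t\le3\ln(\det M_t/\det M_{t-1})$, and $\ln(1+v)\le v-v^2/6$ on $(-1,2]$. Summing over $t$,
$$\sum_t\ln(1+w\cdot a_t)-\ln W_m=\sum_t\ln(1+v_t)\le\tfrac12+\tfrac32\ln\det M_m\le CnL.$$
Thus $\sum_t\ln(1+w\cdot a_t)\le C(n+\ell)L$ for every bettor and every $w\in\mathcal W$.

**Passing to the population.** Let $\mathbf E_t$ denote expectation given the first $t-1$ samples, and let $Z_t=w\cdot a_t\in[-1/2,1/2]$. Since $1/(1+Z_t)\le1-Z_t+2Z_t^2$, the product
$$\prod_t\frac{\exp(\mathbf E_t[Z_t-2Z_t^2])}{1+Z_t}$$
has expectation at most $1$. Apply Markov's inequality, with a union bound over the bettors and over a $(1/m)$-net of $\mathcal W$ in $\ell_1$ of size at most $(3m)^n$. The map $w\mapsto Z_t-2Z_t^2$ is $3$-Lipschitz in $\ell_1$. So with probability at least $1-\delta$, for every bettor and all $w\in\mathcal W$,
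$$\sum_t\mathbf E_t[Z_t-2Z_t^2]\le C(n+\ell)L. \tag{6}$$

**Consequences.** By homogeneity, assume $\|\theta\|_1=1$. Let $J$ contain the support of $\theta$, and put $f=\theta\cdot\phi$ and $Y=\sum_t\mathbf E_t[\varepsilon_t^2f(x_t)^2]$.

For the second kind of bettor take $w=\theta_J\theta_J^\top/4$. For $y\in\{0,1\}$ we have $(y-p)(1-2p)=(y-p)^2-p(1-p)$. Also $2Z_t^2\le\varepsilon_t^2f(x_t)^2/8$. Hence (6) and the concavity of $p(1-p)$ give
$$Y\le2\sum_t\mathbf E[\pi_t(1-\pi_t)f^2]+C\ell^2L\le2\|\theta\|_A^2+C\ell^2L. \tag{7}$$
This proves (4), because $\mathbf E[(y-p)^2\mid x]\ge p^*(x)(1-p^*(x))$ for every $p$.

For the first kind take $w=\pm\eta\theta_J$ with $0<\eta\le1/2$. Then (6) gives $|\theta\cdot e|\le2\eta Y+C\ell L/\eta$. Optimizing $\eta$ yields $|\theta\cdot e|\le C(\sqrt{\ell LY}+\ell L)$, and (3) follows from (7).

For the last bettor take $w=1/4$. We have $(y-p)^2-(y-q)^2=2(y-p)(q-p)-(q-p)^2$, so (6) gives $\sum_t\mathbf E[(y-\pi_t)^2-(y-q)^2]\le C\ell L$. Convexity now gives (5). ☐

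With $\ell=1$, inequality (3) says that $|\mathbf E[p^*-\bar p\mid S]|\le C\sqrt{L/(\gamma m)}+CL/(\gamma m)$ for each group $S$. Sorting by $\bar p$ thus recovers the known bound $\tilde O(1/(\gamma\alpha^2))$, the first term in Theorem 1.

## IV. LEARNING EVIDENCE-BASED RANKINGS AT A FAST RATE

We now prove the remaining upper bounds.

**Theorem IV.1** (Formal upper bounds for Theorems 1–3). *Let $2\le\ell\le k$, let $K\ge1$ be an integer, and let $q$ be a given predictor. Suppose that $\mathcal D(x)\le1/m$ for all $x$, and put*
$$\beta=CK\sqrt{k\ell^3}\,L^{7/2}.$$
*There is a randomized algorithm that takes $2m$ samples and outputs a predictor $\bar p$ and a ranking $r$ such that, with probability at least $1-\delta$:*

1. *$r$ is $(\mathcal C,\ell,\beta/(\gamma m))$-consistent;*
2. *if the instance is $\sigma$-nondegenerate and $\sigma m\ge C\beta^2$, then $r$ is $(\mathcal C,\ell,0)$-consistent;*
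3. *$\bar p$ satisfies (5), and $r(x)<r(x')$ whenever $\bar p(x)\ge\bar p(x')+4/K$.*

*Training, and comparing two individuals, take time polynomial in $m$, $k$, $K$, $L$ and $\binom k\ell$.*

The upper bounds in Theorems 1 and 2 follow by taking $K=1$. Theorem 3 follows by taking the largest $K$ that item 2 permits. The running time is polynomial for both $\ell=2$ and $\ell=k$.

### A. Choosing the perturbations

Inequality (3) confines the unknown error $e$ to a confidence region. We need a short list of small perturbations whose convex hull nearly covers this region on any $\ell$ coordinates. We use random linear functions of $\phi$. They are few and large in directions where $A$ is small, and many and small in directions where $A$ is large.

**Lemma IV.2** (Covering). *Fix a predictor $\bar p$ and a constant $\kappa\ge1$, and define $s$ and $A$ by (2). From $m$ fresh unlabeled samples one can efficiently construct $N\le C\ell L^2$ functions $\xi_i$ with $\sum_i|\xi_i|\le s/(6K)$ pointwise. With probability $1-O(\delta)$, the vectors $d_i=m\,\mathbf E[\xi_i\phi]$ satisfy, for all $\ell$-sparse $\theta$,*
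$$\max_i\ \theta\cdot d_i\ \ge\ \kappa\sqrt{\ell L}\,\|\theta\|_A-C_\kappa K\sqrt{k\ell^3}\,L^{7/2}\|\theta\|_1. \tag{8}$$
*Here $C_\kappa$ depends only on $\kappa$, and the bound on $N$ does not depend on $\kappa$.*

The proof uses three published inequalities.

**(F1)** Matrix Bernstein [18, Thm. 1.6]. Let $Z_t$ be independent centered $n_1\times n_2$ matrices with $\|Z_t\|\le a$. Suppose that $\|\sum\mathbf EZ_tZ_t^\top\|$ and $\|\sum\mathbf EZ_t^\top Z_t\|$ are at most $v$. Then
$$\Pr\Big[\big\|\textstyle\sum Z_t\big\|\ge u\Big]\le(n_1+n_2)\exp\Big(-\frac{u^2/2}{v+au/3}\Big).$$

**(F2)** Restricted eigenvalues [19, Thm. 1]. Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^k$, where $\Sigma$ may be singular. With probability at least $1-Ce^{-cn}$, for all $\theta$,
$$\frac{\|X\theta\|_2}{\sqrt n}\ge\frac14\|\theta\|_\Sigma-9\sqrt{\frac{\max_i\Sigma_{ii}\cdot\ln k}{n}}\,\|\theta\|_1.$$

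**(F3)** Gaussian matrices [20, Thm. II.13]. For $n\ge\ell$, the least singular value of an $n\times\ell$ standard Gaussian matrix is at least $\sqrt n-\sqrt\ell-u$ with probability at least $1-e^{-u^2/2}$.

*Proof of Lemma IV.2.* We choose large constants $C_1,C_2,C_3,C_4$ in this order. Only $C_4$ depends on $\kappa$.

**Estimating $A$.** Let $\hat A=\sum_ts(x_t)\phi(x_t)\phi(x_t)^\top$, summed over the fresh sample. Put $\nu=C_1kL$ and $\psi=\sqrt s\,(A+\nu I)^{-1/2}\phi$. Then $\|\psi\|_2^2\le1/(C_1L)$ and $m\,\mathbf E[\psi\psi^\top]\preceq I$.

Apply (F1) to centered copies of $\psi\psi^\top$, with $a=v=1/(C_1L)$ and $u=1/2$. For each $i\in[k]$, also apply it to centered copies of the vector $\sqrt s\,\phi_i\psi$, with $a=2/\sqrt L$ and $v=k$. With probability $1-O(\delta)$,
$$A+\nu I\preceq2(\hat A+\nu I), \tag{9}$$
$$\text{each column of }(A+\nu I)^{-1/2}(A-\hat A)\text{ has norm at most }C\sqrt{kL}. \tag{10}$$
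Condition on a sample for which both hold.

**Random directions.** Set
$$R=8\kappa\sqrt\ell\,L,\qquad\lambda_0=C_4K^2k\ell^2L^5\ge\nu,\qquad\lambda_b=2^b\lambda_0,\qquad B=\lceil\log_2(km)\rceil\le2L.$$
For $0\le b<B$, let $\Pi_b$ project onto the eigenspaces of $\hat A$ with eigenvalues in the *band* $(\lambda_b,2\lambda_b]$. Since $\|\hat A\|\le km$, the bands contain every eigenvalue above $\lambda_0$. For band $b$, draw $N_b=\lceil C_2L\min\{2^b,\ell\}\rceil$ independent vectors
$$z=R\,\hat A^{-1/2}\Pi_b\,g,\qquad g\sim\mathcal N(0,I),$$
where the inverse is taken on the range of $\Pi_b$. Let $N=2\sum_bN_b\le C\ell L^2$.

We claim that with probability $1-O(\delta)$, for every $b$ and every $\ell$-sparse $\theta$,
$$\max_{z\text{ in band }b}|\theta\cdot\hat Az|\ge\frac R4\|\Pi_b\theta\|_{\hat A}-R\sqrt{\lambda_0}\,\|\theta\|_1. \tag{11}$$
It suffices to bound the root mean square over the band. The vectors $\hat Az/R$ are Gaussian with covariance $\hat A\Pi_b$, whose diagonal entries are at most $2\lambda_b$.

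- If $2^b\le\ell$, then $9\sqrt{2\lambda_b\ln k/N_b}\le\sqrt{\lambda_0}$ for large $C_2$, and (F2) gives (11).
- If $2^b>\ell$, then $N_b\ge C_2\ell L$. For a fixed support, the vectors $\hat A^{1/2}\Pi_b\theta$ lie in a subspace of dimension at most $\ell$. Apply (F3) on this subspace with $u=\sqrt{N_b}/2$, and take a union bound over the at most $k^\ell$ supports. This gives (11), even without its last term.

We have $\|\theta\|_{\hat A}^2\le B\max_b\|\Pi_b\theta\|_{\hat A}^2+\lambda_0\|\theta\|_1^2$. By (9), we also have $\|\theta\|_A^2\le2\|\theta\|_{\hat A}^2+\lambda_0\|\theta\|_1^2$. Since $R/(4\sqrt{2B})\ge\kappa\sqrt{\ell L}$, (11) implies
$$\max_z|\theta\cdot\hat Az|\ge\kappa\sqrt{\ell L}\,\|\theta\|_A-2R\sqrt{\lambda_0}\,\|\theta\|_1. \tag{12}$$

**Replacing $\hat A$ by $A$.** By $\lambda_0\ge\nu$ and (9),
$$\hat A^{-1}\Pi_b\preceq2(\hat A+\nu I)^{-1}\preceq4(A+\nu I)^{-1}.$$
So by (10), each coordinate of $(A-\hat A)z$ is a centered Gaussian with standard deviation at most $CR\sqrt{kL}$. With probability at least $1-\delta$, every $z$ therefore satisfies
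$$\|(A-\hat A)z\|_\infty\le CR\sqrt k\,L\le R\sqrt{\lambda_0}. \tag{13}$$

**Truncation.** For fixed $x$ and $z$ in band $b$, the Gaussian $z\cdot\phi(x)$ has standard deviation at most $R\sqrt{k/\lambda_b}$. This is at most $1$ for large $C_4$. Call $x$ *typical* if $|z\cdot\phi(x)|\le C_3R\sqrt{kL/\lambda_b}$ for every $b$ and every $z$ in band $b$. Our $N$ functions are
$$\xi_{\pm z}(x)=\pm\,s(x)\,(z\cdot\phi(x))\,\mathbf 1[x\text{ is typical}].$$
Since $\sum_b\min\{2^b,\ell\}\,2^{-b/2}\le7\sqrt\ell$, we have pointwise
$$\sum_i|\xi_i|\le s\cdot CC_2C_3\,L^{3/2}R\sqrt{k\ell/\lambda_0}\le s\cdot\frac{CC_2C_3\,\kappa}{K\sqrt{C_4}}\le\frac s{6K}$$
for large $C_4$.

A fixed $x$ is atypical with probability at most $Ne^{-C_3^2L/2}$, which is at most $(\delta/(mN))^2$ for large $C_3$. By Cauchy–Schwarz, the quantity
$$\sum_zm\,\mathbf E_x\big[|z\cdot\phi(x)|\,\mathbf 1[x\text{ is atypical}]\big]$$
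has expectation at most $\delta$ over the Gaussians. So with probability at least $1-\delta$, every $z$ satisfies
$$\|m\,\mathbf E[\xi_{+z}\phi]-Az\|_\infty\le1\le R\sqrt{\lambda_0}.$$
Together with (12) and (13), this gives
$$\max_i\theta\cdot d_i\ge\kappa\sqrt{\ell L}\,\|\theta\|_A-4R\sqrt{\lambda_0}\,\|\theta\|_1.$$
Since $R\sqrt{\lambda_0}=8\kappa\sqrt{C_4}\,K\sqrt{k\ell^3}\,L^{7/2}$, this is (8). ☐

### B. The existence of an explanation

*Proof of Theorem IV.1.* Obtain $\bar p$ from Proposition III.1 using the first $m$ samples. Obtain the $\xi_i$ from Lemma IV.2 using the others. Then obtain $r$ and $p_1,\dots,p_N\in\mathcal P(r)$ from Lemma II.4. Item 3 and the running time follow from these statements.

We first account for the lottery. Let $\tilde d_i=m\,\mathbf E_x[(p_i-\bar p)\phi]$, whose mean over the lottery is $d_i$. For $\|\theta\|_1\le1$,
$$\theta\cdot(\tilde d_i-d_i)=\sum_xm\mathcal D(x)\,(\theta\cdot\phi(x))\,\big(p_i(x)-\bar p(x)-\xi_i(x)\big).$$
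The terms are independent and centered. They are bounded by $1$ because $m\mathcal D(x)\le1$. A $[0,1]$-valued variable with mean $\bar p+\xi_i$ has variance at most $s+|\xi_i|\le2s$, so the total variance is at most $2\|\theta\|_A^2$.

Apply Bernstein's inequality for every $i$, over a $(1/m)$-net of the $\ell$-sparse vectors in the unit $\ell_1$ ball. Such a net has at most $(3km)^\ell$ points. Rounding to the net changes $\theta\cdot(\tilde d_i-d_i)$ and $\|\theta\|_A$ by at most $1$ each. So with probability at least $1-\delta$, for all $i$ and all $\ell$-sparse $\theta$,
$$|\theta\cdot(\tilde d_i-d_i)|\le C\sqrt{\ell L}\,\|\theta\|_A+C\ell L\|\theta\|_1. \tag{14}$$

Choose $\kappa$ to exceed by $1$ the sum of the leading constants in (3) and (14). Combining (3), (8) and (14), all $\ell$-sparse $\theta$ satisfy
$$\theta\cdot e-\max_i\theta\cdot\tilde d_i\le\beta\|\theta\|_1-\sqrt{\ell L}\,\|\theta\|_A. \tag{15}$$

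Now fix $J\subseteq[k]$ of size $\ell$. For a probability vector $\mu$, the predictor $p_\mu=\sum_i\mu_ip_i$ lies in $\mathcal P(r)$, and $m\,\mathbf E[(p^*-p_\mu)\phi]=e-\sum_i\mu_i\tilde d_i$. By the minimax theorem,
$$\min_\mu\max_{j\in J}\ m\,\big|\mathbf E[(p^*-p_\mu)\mathbf 1_{S_j}]\big|=\max_{\substack{\operatorname{supp}\theta\subseteq J\\ \|\theta\|_1\le1}}\Big(\theta\cdot e-\max_i\theta\cdot\tilde d_i\Big). \tag{16}$$
By (15), this is at most $\beta$. Dividing by $m\Pr[S_j]\ge m\gamma$ proves item 1.

For item 2, combine nondegeneracy, (4), and $\|\theta\|_1^2\le\ell\|\theta\|_2^2$ to get
$$\sigma m\|\theta\|_1^2\le2\ell\|\theta\|_A^2+C\ell^3L\|\theta\|_1^2.$$
Note that $\beta^2\ge\ell^3L$. If $\sigma m$ is a large enough multiple of $\beta^2$, it follows that $\sqrt\ell\,\|\theta\|_A\ge\beta\|\theta\|_1$. The right side of (15) is then nonpositive, so (16) equals zero.

The total failure probability is $O(\delta)$, and rescaling $\delta$ completes the proof. ☐

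The weights $\mu$ depend on $p^*$. The learner never computes them.

## V. MATCHING LOWER BOUNDS

Lower bounds for predictors do not carry over, since one ranking can explain many different truths. We must bound how many.

**Theorem V.1** (Formal lower bounds for Theorems 1 and 2). *Let $2\le\ell\le k$, $\gamma\le1/2$ and $m\ge1/\gamma$, and put*
$$\alpha=c\cdot\min\left\{\frac1{\sqrt{\gamma m}},\ \frac{\sqrt{k\ell^3}}{\gamma m\ln^2k}\right\}.$$
*There is a distribution $\mathcal D$ with $\max_x\mathcal D(x)\le1/m$, together with $k$ groups of mass $\gamma$, such that the following holds. For every randomized learner that knows $\mathcal D$ and receives $m$ labeled samples, there is a $p^*$ on which, with probability at least $1/3$, the output is not $(\mathcal C,\ell,\alpha)$-consistent. For $\ell=2$, the same holds for $(\mathcal C,\alpha)$-domination-compatibility.*

*If $\gamma=1/2$ and $k$ exceeds a universal constant, the instance can be taken $\sigma$-nondegenerate with $\sigma=c\min\{1,\,k\ell^3/(m\ln^4k)\}$.*

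### A. A ranking explains few sign patterns

Let $Q=\{0,1\}^k\times[m]$, where the last coordinate serves only to make the population large. Write $\mathbf E_Q$ for the uniform average over $Q$. Let $d=\lfloor k/2\rfloor$, and let $u_i(x)=x_{2i-1}-x_{2i}$ for $i\in[d]$. These variables are independent and centered, with variance $1/2$.

A *pattern* of size $j$ is a set $J\subseteq[d]$ of size $j$ with signs $\chi\in\{\pm1\}^J$. A ranking $r$ *explains the pattern at scale $a$* if some $p\in\mathcal P(r)$ has $\chi_i\,\mathbf E_Q[p\,u_i]\ge a/4$ for all $i\in J$.

**Lemma V.2.** *There is a universal $C_0$ such that the following holds. Let $1\le j\le d$ and $0<a\le1$, with $a^2\ge C_0\ln^4k/(kj^3)$. Then any fixed ranking explains a uniformly random pattern of size $j$ at scale $a$ with probability at most $\min\{1/16,\,2^{-j/5}\}$.*

*Proof.* List $Q$ in rank order, breaking ties arbitrarily, and lay it out on $[0,1)$ in intervals of equal length. Consistent predictors become nonincreasing functions. Divide $[0,1)$ into $T=\lceil8/a\rceil$ equal bins. For large $C_0$ we have $T\le9k^2$. Define
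$$\Delta_t=\mathbf E_Q[u\cdot\mathbf 1_{\text{bin }t}]\in\mathbb R^d.$$

**Most coordinates move little.** For a unit vector $b$ and $\lambda>0$ we have $\mathbf E_Q\,e^{\lambda b\cdot u}\le e^{\lambda^2/4}$. By Jensen's inequality, $\lambda\,\mathbf E_Q[b\cdot u\mid\text{bin }t]\le\ln T+\lambda^2/4$. Optimizing over $\lambda$ and $b$ gives $\|\Delta_t\|_2\le\sqrt{\ln T}/T$.

The numbers $w_i=T\sum_t\Delta_{t,i}^2$ therefore sum to at most $\ln T$. Call $i$ *light* if
$$w_i\le w:=2^{12}\ln T/d,$$
and note that $w\le C\ln k/k$. At most a $2^{-12}$ fraction of the coordinates are not light. The probability that at least half of $J$ is not light is thus at most $2^j\cdot2^{-6j}=2^{-5j}$.

Fix any other $J$. Let $J'$ be its set of light coordinates, of size $j'>j/2$. For $0\le t\le T$, let $c_t\in\mathbb R^{J'}$ be the restriction of $\Delta_1+\dots+\Delta_t$ to $J'$. By Cauchy–Schwarz, every entry of every $c_t$ has absolute value at most $\sqrt w$. For the same reason, the path $c_0,\dots,c_T$ has length $\Lambda\le\sqrt{j'w}$.

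Suppose $p$ explains $(J,\chi)$. Averaging $p$ on each bin changes it by at most $1/T\le a/8$ in $L_1$. The result is a convex combination of indicators of initial runs of bins. Hence
$$\text{some }y\in\operatorname{conv}\{c_0,\dots,c_T\}\text{ has }\chi_iy_i\ge a/8\text{ for all }i\in J'. \tag{17}$$

Let $G=\lfloor j/(C'\ln k)\rfloor$, where $C'\ge30$ is a large constant chosen before $C_0$. If $G=0$, then $a^2>C_0\ln k/(C'^3k)>64w$ for large $C_0$. Then (17) is impossible, and the lemma holds. So assume $G\ge1$, which implies $j\ge20$.

**The hull is close to few small subspaces.** Write $y=\int_0^1c_{t(v)}\,dv$ with $t(\cdot)$ nondecreasing. Cut $[0,1]$ at the multiples of $1/G$. Also cut it where the length of the path up to $c_{t(v)}$ passes a multiple of $\Lambda/G$. This gives at most $2G$ intervals $I$. Each has length at most $1/G$, and on each the points $c_{t(v)}$ have diameter at most $\Lambda/G$.

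Choose $v_I\in I$ uniformly and independently, and let $y'=\sum_I|I|\,c_{t(v_I)}$. Then $\mathbf Ey'=y$, and for large $C_0$,
$$\mathbf E\|y'-y\|_2^2\le\sum_I|I|^2\,\frac{\Lambda^2}{G^2}\le\frac{j'w}{G^3}\le\frac{j'}{100}\cdot\frac{a^2}{64}.$$
So some $y'$ in the span of at most $2G$ of the points $c_t$ has $\chi_iy_i'>0$ for all but $j'/100$ of the coordinates.

**Counting.** There are at most $(T+1)^{2G}$ such spans. Within one span, the sets $\{i:y_i'>0\}$ have VC dimension at most $2G$. By the Sauer–Shelah lemma there are at most $(j'+1)^{2G}$ of them. A Hamming ball of radius $j'/100$ has at most $2^{j'/10}$ points. For large $C'$, the number of $\chi_{J'}$ satisfying (17) is therefore at most
$$\big((T+1)(k+1)\big)^{2G}\,2^{j'/10}\le2^{j/5+j'/10}\le2^{j'/2}.$$
They form at most a $2^{-j/4}$ fraction of all sign vectors. The total probability is at most $2^{-5j}+2^{-j/4}\le2^{-j/5}\le1/16$, using $j\ge20$. ☐

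### B. Hiding a pattern in the outcomes

*Proof of Theorem V.1.* Let $\mathcal X$ consist of $Q$ and two further sets $F,F'$ of $m$ individuals each. For a parameter $\rho\le2\gamma$, spread mass $\rho$ uniformly on $Q$, mass $\gamma-\rho/2$ on $F$, and the remainder on $F'$. The groups are $S_i=F\cup\{x\in Q:x_i=1\}$, each of mass $\gamma$. Every predictor $p$ satisfies
$$\mathbf E[p\mid S_{2i-1}]-\mathbf E[p\mid S_{2i}]=\frac\rho\gamma\,\mathbf E_Q[p\,u_i]. \tag{18}$$

We also use the following consequence of $(\mathcal C,\alpha)$-domination-compatibility. For any $S,T\in\mathcal C$, some top set $H$ has
$$\Pr[H\mid T]-\Pr[H\mid S]\ge\mathbf E[p^*\mid T]-\mathbf E[p^*\mid S]-\alpha. \tag{19}$$
To see this, apply Definition II.1 with $\eta$ equal to the maximum of the left side over $H$.

**Large $k$.** Suppose $k\ge100\,C_0\ln^4k$. Set
$$n_0=\frac{k\lfloor\ell/2\rfloor^3}{100\,C_0\ln^4k},\qquad n=\min\{2\gamma m,n_0\}\ge1,\qquad\rho=\frac nm,$$
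$$a=\frac1{10\sqrt n},\qquad j=\min\{\lfloor\ell/2\rfloor,\lceil\sqrt n\,\rceil\}.$$
Either $j=\lfloor\ell/2\rfloor$ or $n\le j^2$. In both cases $n\le kj^3/(100\,C_0\ln^4k)$, so Lemma V.2 applies.

Draw a uniform pattern $(J,\chi)$ of size $j$. Let
$$p^*=\frac12+a\sum_{i\in J}\chi_iu_i\ \text{ on }Q,\qquad p^*=\frac12\ \text{ elsewhere}.$$
Since $aj\le1/5$, the values of $p^*$ lie in $[1/4,3/4]$. Also $\mathbf E_Q[p^*u_i]=a\chi_i/2$ for $i\in J$. Let
$$\alpha_0=\frac{\rho a}{8\gamma}=\frac{\sqrt n}{80\gamma m},$$
which is at least $\alpha$ for small $c$.

Suppose $r$ is $(\mathcal C,\ell,\alpha_0)$-consistent. The $2j\le\ell$ groups $S_{2i-1},S_{2i}$ with $i\in J$ have a common explanation $p$. By (18), $|\mathbf E_Q[(p-p^*)u_i]|\le a/4$ for $i\in J$. So $r$ explains $(J,\chi)$ at scale $a$. If $\ell=2$, then $j=1$. In that case (18) and (19) give the same conclusion from $(\mathcal C,\alpha_0)$-domination-compatibility, with $p=\mathbf 1_H$.

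Let $P$ be the probability that the learner's output explains the pattern. Compare with the experiment in which the pattern is drawn in the same way but all labels are fair coins. There the output is independent of the pattern. By Lemma V.2, it explains the pattern with probability $P_0\le\min\{1/16,2^{-j/5}\}$.

Since $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2))\le4(p-1/2)^2$, the divergence of the first experiment from the second is at most $m\rho\cdot2a^2j=j/50$. By data processing, $P\ln(1/P_0)\le j/50+\ln2$. Hence
$$P\le\frac{1}{10\ln2}+\frac14<\frac12.$$
So for some pattern the learner fails with probability at least $1/2$.

For every $\theta$, the variable $\theta\cdot\phi$ has variance $\|\theta\|_2^2/4$ on $Q$. The instance is therefore $(3\rho/64)$-nondegenerate. When $\gamma=1/2$ we have $\rho=\min\{1,n_0/m\}$, which gives the last assertion.

**Bounded $k$.** In the remaining case $k$ is at most a universal constant. It suffices to rule out domination-compatibility with error $1/(160\gamma m)$. Take $\rho=1/(10m)$. For a uniform sign, let $p^*=(1\pm u_1)/2$ on $Q$ and $p^*=1/2$ elsewhere.

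By (18) and (19), a ranking that works for both signs has top sets $H_+,H_-$ with $\pm\mathbf E_Q[u_1\mathbf 1_{H_\pm}]\ge3/16$. These sets are nested, so their difference $D$ has $|\mathbf E_Q[u_1\mathbf 1_D]|\ge3/8$. This is impossible, because $u_1$ takes each of the values $\pm1$ with probability $1/4$.

With probability at least $0.9$ no sample falls in $Q$, and then the output is independent of the sign. So the learner fails with probability at least $0.45$. ☐

### C. Limits of the fast rate

The fast rate disappears if the learner must output the explanation, if the quantiles are protected, or if the population is too small for a lottery.

Recall that *reflexive* evidence-consistency [1, Defs. V.4 and V.6] also protects sets defined by the ranking. For a ranking with $t$ tiers, it protects the intersection of a group with each tier that holds at least an $\alpha/t$ fraction of the group.

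**Observation V.3.** *For two disjoint groups of mass $1/2$ and $\alpha\le1/8$, each of the following tasks needs $\Omega(1/\alpha^2)$ samples:*

1. *learning a predictor with both group means correct up to $\alpha$;*
2. *learning a $(\mathcal C,\alpha)$-reflexive-evidence-consistent ranking;*
3. *learning a $(\mathcal C,\alpha)$-evidence-consistent ranking when each group is a single individual.*

*Proof.* Let $p^*$ equal $1/2+2\alpha$ on a randomly chosen group and $1/2-2\alpha$ on the other. Each sample contributes divergence $O(\alpha^2)$ between the two cases, so identifying the better group takes $\Omega(1/\alpha^2)$ samples.

A solution to each task identifies that group. In the first task, it has the larger predicted mean. In the third, it must be ranked strictly first. In the second, take for each group a tier holding the largest share of it. Both intersections are protected, and a consistent predictor is constant on each. So the better group's tier must come strictly first. ☐
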